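\documentclass[10pt]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Aeq}{A_{\text{eq}}}
\newcommand{\Ain}{A_{\text{ineq}}}
\newcommand{\beq}{b_{\text{eq}}}
\newcommand{\bin}{b_{\text{ineq}}}
\newcommand{\Uc}{U_{\text{cost}}}
\newcommand{\Ucrit}{U_{\text{cost}}^{\text{crit}}}
\newcommand{\Ic}{I_{\text{cost}}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof that an Analog Circuit Solves Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Vichik and Borrelli that their analog circuit solves a linear program (LP) whenever its cost voltage is low enough. Optimality of the steady state follows by completing a square, once for each set of tight constraints. This argument needs only a lower bound on the LP cost and quotes no result from optimization or circuit theory. We also show that a steady state exists, and that one cost voltage serves a whole family of LPs in Model Predictive Control.
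\end{abstract}

\section{Introduction}

Electrical networks have served as models of optimization problems since the 1950s~\cite{Dennis}. With Model Predictive Control (MPC) in view, Vichik and Borrelli~\cite{VB13} designed a network of resistors, negative resistances, diodes and voltage sources for solving an LP. Its steady-state voltages always satisfy the constraints, and an external voltage $\Uc$ pulls them toward lower cost. Their main theorem says that a finite pull is enough: below a critical value of $\Uc$, the voltages are exactly optimal.

We prove this theorem from one observation. If a feasible point is not optimal, then the constraints that are tight at that point are also satisfied by some point $Z$ whose cost is \emph{below} the optimal value. Comparing a non-optimal steady state with $Z$ bounds $-\Uc$ by a number that depends on $Z$ alone. There are finitely many sets of tight constraints, so finitely many points $Z$ suffice, and the largest bound gives the critical voltage.

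Section~\ref{sec:prev} reviews earlier proofs and the ideas taken from them. Section~\ref{sec:circuit} recalls the circuit, and Section~\ref{sec:analysis} contains the proof. Two examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:concl} concludes.

\section{Previous works}
\label{sec:prev}

\subsection{Linear programs and electrical networks}

The problem to be solved is
\begin{equation}
\label{eq:lp}
\min_{V\in\mathbb{R}^n} c^TV \quad \text{s.t.}\quad \Aeq V=\beq,\ \ \Ain V\le \bin .
\end{equation}
Dennis~\cite{Dennis} developed the correspondence between such problems and networks with diodes, in which the network laws act as optimality conditions.

The proof of Vichik and Borrelli~\cite{VB13} has four stages. A short-circuiting argument bounds equivalent resistances from below. The Karush--Kuhn--Tucker (KKT) conditions of a quadratic program give a steady state for circuits with no cost node. A second circuit, which joins the LP to its dual through a zero-gap constraint, then yields the critical voltage by strong duality. Finally, a Thevenin equivalent extends the conclusion to lower voltages. The design is developed further in~\cite{VB14,Vichik15}. We did not have access to those two texts, and our comparison is with~\cite{VB13}.

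We keep one idea from that proof. The change of variables in Section~\ref{ssec:steady} appears, for $c=0$, in~\cite[eq.~(36)]{VB13}, and we obtain existence from the KKT conditions in the same manner. Eliminating nodes in this way is classical and is known as Kron reduction~\cite{DB13}. The dual circuit, strong duality and both resistance arguments are no longer needed.

\subsection{Exact regularization of linear programs}

After the change of variables, the circuit equations describe an LP with a small convex quadratic term added to its cost. Mangasarian and Meyer~\cite{MM79} showed that the solutions of such a perturbed problem solve the LP, so the circuit theorem could be finished by quoting their result. That route, extended to convex programs by Friedlander and Tseng~\cite{FT07}, first minimizes the perturbation over the optimal set and then takes the threshold from a Lagrange multiplier of this auxiliary problem. For a polytope and a squared norm, Gonz\'alez-Sanz and Nutz~\cite{GN24} find the exact threshold from the minimum-norm optimizer and the vertex representation.

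Lemma~\ref{lem:crit} below requires no auxiliary problem, multiplier theorem, vertex representation or compactness. Its estimate is the usual suboptimality bound, as in~\cite[Lemma~2.2]{GN24}. The difference is that we compare with an infeasible point rather than with an optimizer, which turns a convergence rate into exactness. Taking a maximum over subsets of constraints is also an old device, familiar from Hoffman's error bound~\cite{Hoffman}.

\section{Electric circuit for a linear program}
\label{sec:circuit}

We recall the construction of~\cite{VB13}. Put
\[
A=\begin{bmatrix}\Aeq\\ \Ain\end{bmatrix},\quad
b=\begin{bmatrix}\beq\\ \bin\end{bmatrix},\quad
G=\begin{bmatrix}c^T\\ A\end{bmatrix}.
\]
Let $A_i$ be the $i$-th row of $A$, let $\II$ index the inequality rows, and let $\one$ be a vector of ones. The entries of $G$ are conductances, so throughout the paper $G$ is non-negative and has no zero row (Assumption~\ref{a3} below). Hence $d_i=\sum_j A_{ij}$ is positive and $D=\diag(d_i)$ is invertible.

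The circuit has variable nodes with potentials $V_j$, constraint nodes with potentials $U_i$, and a cost node held at $\Uc$. Variable node $j$ is joined to constraint node $i$ by the conductance $A_{ij}$, and to the cost node by $c_j$. A current $I_i$ leaves constraint node $i$ through a resistance $-1/d_i$ and a source $b_i/d_i$, with an ideal diode in series when $i\in\II$. A current $\Ic$ leaves the cost node.

\section{Analysis of the circuit}
\label{sec:analysis}

We first reduce the circuit equations, then check that the reduced network is passive, and then prove the equivalence.

\subsection{Steady state equations}
\label{ssec:steady}

A \emph{steady state} is a solution $(V,U,I,\Ic)$ of the following system, which is~\cite[eq.~(29)]{VB13}:
\begin{subequations}
\label{eq:circ}
\begin{align}
&AV=DU+I, \label{eq:circa}\\
&c\,\Uc+A^TU=\diag(c+A^T\one)V, \label{eq:circb}\\
&\Aeq V=\beq,\quad \Ain V\le\bin, \\
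&I_i\ge0,\quad (A_iV-b_i)I_i=0\quad (i\in\II),\\
&c^TV=(\one^Tc)\,\Uc+\Ic. \label{eq:circe}
\end{align}
\end{subequations}
Set $t=-\Uc$ and $\lambda=D^{-1}I$, and define the symmetric matrix
\[
Q=\diag(c+A^T\one)-A^TD^{-1}A .
\]
Equation~\eqref{eq:circe} only determines $\Ic$, and~\eqref{eq:circa} says that $U=D^{-1}AV-\lambda$. Substituting this in~\eqref{eq:circb} shows that~\eqref{eq:circ} is equivalent to
\begin{subequations}
\label{eq:red}
\begin{align}
&QV+tc+A^T\lambda=0, \label{eq:reda}\\
&\Aeq V=\beq,\quad \Ain V\le\bin, \\
&\lambda_i\ge0,\quad (A_iV-b_i)\lambda_i=0\quad (i\in\II). \label{eq:redc}
\end{align}
\end{subequations}

\subsection{Passivity}

\begin{proposition}[Passivity]
\label{prop:psd}
For all $x\in\mathbb{R}^n$, $x^TQx\ge0$.
\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality, $(A_ix)^2\le d_i\sum_jA_{ij}x_j^2$. Therefore
\[
x^TQx=\sum_j c_jx_j^2+\sum_i\Big(\sum_jA_{ij}x_j^2-\frac{(A_ix)^2}{d_i}\Big)
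\]
is a sum of non-negative terms.
\end{proof}

\subsection{Equivalence of the linear program and the circuit}

The hypotheses are those of~\cite{VB13}. The dual of~\eqref{eq:lp} is taken with the standard signs: maximize $b^Ty$ subject to $A^Ty=c$ and $y_i\le0$ for $i\in\II$.

\begin{assumption}
\label{a1}
Problem~\eqref{eq:lp} has a feasible point and a bounded optimal set.
\end{assumption}

\begin{assumption}
\label{a2}
Its dual has a feasible point and a bounded optimal set.
\end{assumption}

\begin{assumption}
\label{a3}
The matrix $G$ is non-negative, with no zero row and no zero column.
\end{assumption}

\begin{theorem}[Circuit equivalence]
\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a3} there is a voltage $\Ucrit$ such that, for every $\Uc\le\Ucrit$, system~\eqref{eq:circ} has a solution, and in every solution $V$ is an optimizer of~\eqref{eq:lp}.
\end{theorem}

\begin{remark}
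Theorem~1 of~\cite{VB13} is the assertion about optimality. We include existence so that the assertion is not vacuous.
\end{remark}

The two assertions are proved independently. Lemma~\ref{lem:exist} gives existence, and Lemma~\ref{lem:crit} gives optimality.

Only Lemma~\ref{lem:exist} uses outside results, namely two textbook facts. First, a feasible LP whose cost is bounded below has an optimizer~\cite[Ch.~2]{BT}. Second, the KKT conditions are necessary under linear constraints~\cite[Ch.~5]{BSS}: if $V$ minimizes a differentiable function $f$ over the feasible set of~\eqref{eq:lp}, then $\nabla f(V)+A^T\lambda=0$ for some $\lambda$ satisfying~\eqref{eq:redc}.

Assumption~\ref{a2} serves only to bound the cost. If $y$ is dual feasible and $V$ is feasible, then $c^TV=y^TAV\ge y^Tb$. Thus there is a number $\ell$ with
\begin{equation}
\label{eq:lower}
c^TV\ge\ell\quad\text{for all feasible } V.
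\end{equation}

\begin{lemma}[Existence of a steady state]
\label{lem:exist}
Under Assumptions~\ref{a1}--\ref{a3}, system~\eqref{eq:red} has a solution for every $t>0$.
\end{lemma}

\begin{proof}
Let $X$ be an optimizer, and choose $r$ so that all optimizers are at distance less than $r$ from $X$. By compactness there is $\varepsilon>0$ such that every feasible point at distance $r$ from $X$ has cost at least $c^TX+\varepsilon$. If $V$ is feasible and $\|V-X\|\ge r$, the segment from $X$ to $V$ contains such a point, so $c^TV\ge c^TX+\varepsilon\|V-X\|/r$.

By Proposition~\ref{prop:psd}, the function $f(V)=\frac12V^TQV+t\,c^TV$ therefore has compact sublevel sets in the feasible set, and it attains its minimum there. The KKT conditions at a minimizer are~\eqref{eq:red}.
\end{proof}

\begin{lemma}[Critical voltage]
\label{lem:crit}
Under Assumption~\ref{a3} and the bound~\eqref{eq:lower}, there is $T>0$ such that $V$ is an optimizer of~\eqref{eq:lp} whenever $(V,\lambda)$ solves~\eqref{eq:red} with $t\ge T$.
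\end{lemma}

\begin{proof}
For $S\subseteq\II$ let
\[
P_S=\{x:\ \Aeq x=\beq,\ \ A_ix\le b_i \text{ for } i\in S\}.
\]
Whenever $P_S$ contains a point of cost at most $\ell-1$, fix one such point $Z_S$. There are finitely many sets $S$, so we can choose $T>0$ with
\begin{equation}
\label{eq:T}
T\ge\tfrac14Z_S^TQZ_S\quad\text{for all the points } Z_S .
\end{equation}

Let $(V,\lambda)$ solve~\eqref{eq:red} with $t\ge T$, and let $S=\{i\in\II: A_iV=b_i\}$. Suppose that some feasible $W$ has $c^TW<c^TV$. The ray from $V$ through $W$ stays in $P_S$, because $\Aeq(W-V)=0$ and $A_i(W-V)\le0$ for $i\in S$. The cost tends to $-\infty$ along this ray, so $Z=Z_S$ is defined. Since $c^TV>c^TW\ge\ell$, we have $c^T(V-Z)>1$.

Every term $\lambda_iA_i(Z-V)$ is non-positive. Indeed, $A_i(Z-V)=0$ on equality rows, $\lambda_i\ge0\ge A_i(Z-V)$ on $S$, and $\lambda_i=0$ on $\II\setminus S$. Multiplying~\eqref{eq:reda} by $(Z-V)^T$ and completing the square gives
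\begin{align}
t&<t\,c^T(V-Z)\le V^TQ(Z-V)\notag\\
&=\tfrac14Z^TQZ-\big(V-\tfrac12Z\big)^TQ\big(V-\tfrac12Z\big)\notag\\
&\le\tfrac14Z^TQZ, \label{eq:key}
\end{align}
where the last step is Proposition~\ref{prop:psd}. By~\eqref{eq:T} this contradicts $t\ge T$. Hence no such $W$ exists, and the feasible point $V$ is optimal.
\end{proof}

Since~\eqref{eq:circ} and~\eqref{eq:red} are equivalent, the two lemmas prove Theorem~\ref{thm:main} with $\Ucrit=-T$.

\section{Example applications}
\label{sec:examples}

The first example shows that the bound~\eqref{eq:T} can be exact. The second treats a varying right-hand side.

\subsection{A small linear program}

Minimize $V_1$ subject to $V_1+V_2=0$ and $V_2\le\beta$. Here
\[
Q=\frac12\begin{bmatrix}3&-1\\-1&1\end{bmatrix}.
\]
Writing $V=(-v,v)$, equation~\eqref{eq:reda} gives $\lambda_2=t-3v$, so the steady state has $v=\min(t/3,\beta)$. It is optimal exactly when $t\ge3\beta$.

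For $\beta=1$ take $\ell=-1$. Only $S=\emptyset$ receives a point, and $Z_\emptyset=(-2,2)$ allows $T=3$, which is the true threshold. The constant $\frac14$ in~\eqref{eq:T} therefore cannot be lowered.

\subsection{Varying right-hand side in MPC}

In MPC the data $A$ and $c$ are fixed, while $b$ depends on the measured state. The example above shows that one cost voltage need not work for all $b$. However, for any $R$, one voltage works for all $b$ such that~\eqref{eq:lp} has an optimizer $X$ with $\|X\|\le R$.

To see this, fix a solution $h_S$ of
\[
\Aeq h=0,\quad A_ih\le0\ \ (i\in S),\quad c^Th=-1
\]
for each $S$ that admits one. These vectors do not depend on $b$. Let $H>0$ bound their Euclidean norms. If a steady state with $t>0$ and tight set $S$ is not optimal, then a positive multiple of $X-V$ solves this system, so $h_S$ is defined. The point $Z=X+h_S$ lies in $P_S$ and satisfies $c^T(V-Z)>1$, so~\eqref{eq:key} applies to it. Consequently every steady state is optimal once
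\[
\Uc<-\tfrac14\|Q\|\,(R+H)^2,
\]
where $\|Q\|$ is the spectral norm.

\section{Conclusion}
\label{sec:concl}

The circuit equivalence theorem rests on two facts: the reduced conductance matrix is positive semidefinite, and there are finitely many sets of tight constraints. Optimality of the steady state needs neither of the boundedness hypotheses in Assumptions~\ref{a1} and~\ref{a2}. Like the original theorem, the result concerns ideal components at steady state and does not address transients.

\end{document}
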